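\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\HH}{\mathbb H}
\newcommand{\rr}{\mathbf r}
\newcommand{\fr}{\mathfrak r}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\diag}{diag}

\title{The Cost of Weak Dependence in Estimation of\\ Linear Functionals of Principal Components}
\author{Claude}
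\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X_1,\dots,X_n$ be centered, jointly Gaussian vectors in a Hilbert space with a common covariance $\Sigma$ of effective rank $\rr(\Sigma)=o(n)$. If they are independent, a linear functional of an eigenvector with a well separated eigenvalue can be estimated efficiently. We determine what remains of this result when the observations are slightly correlated in an unknown way. We assume that the squared maximal correlations between one observation and the others sum, on average, to at most $\eps^2$, and that the joint covariance is within a factor $1\pm K\eps$ of the independent one, with $K>2$ fixed. If $\eps\to0$ and the efficient variance $\sigma^2$ is bounded away from zero, the local minimax quadratic risk is
\[
(1+o(1))\Bigl(\frac{\sigma^2}{n}+\frac{\eps^4B^2}{n^2}\Bigr),
\]
where $B$ is explicit and grows like $\rr(\Sigma)$. The second term is a squared bias that no estimator can remove. In this model, efficient estimation is possible if and only if $\eps^2\rr(\Sigma)=o(\sqrt n)$. It therefore tolerates every vanishing level of dependence only when $\rr(\Sigma)=O(\sqrt n)$.
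\end{abstract}

\section{Introduction}

Inference on the loadings of a principal component amounts to estimating a linear functional $\la\theta,u\ra$ of an eigenvector $\theta$ of a covariance operator $\Sigma$. In high dimensions the main obstacle is bias. For i.i.d.\ Gaussian data, Koltchinskii and Lounici \cite{KL16,KL17} showed that the problem is governed by the effective rank $\rr(\Sigma)=\tr(\Sigma)/\|\Sigma\|$. The plug-in estimator has a bias that can be of order $\rr(\Sigma)/n$, and this exceeds its standard deviation once $\rr(\Sigma)\gg\sqrt n$. Koltchinskii, L\"offler and Nickl \cite{KLN} removed the bias by comparing the eigenvectors of three subsamples, and obtained an efficient estimator in the whole range $\rr(\Sigma)=o(n)$. They contrasted this with sparse regression, where the corresponding $\sqrt n$ barrier cannot be crossed \cite{CaiGuo}.

Later work has extended bias reduction to small eigengaps \cite{LCPC,Agterberg}, to general smooth functionals of covariance \cite{K21,K22}, and to distributions with few moments \cite{CK}. These results concern independent observations. For correlated observations, Ding and Yang \cite{DY} found the limits and convergence rates of sample eigenvectors in spiked separable models, and Jirak and Wahl \cite{JW} proved perturbation bounds and limit theorems for dependent sequences. Strong serial dependence is known to create spurious principal components \cite{OW}. Efron \cite{Efron} pointed out that correlation between variables makes the independence of observations hard to assess. None of these papers gives the best possible accuracy for $\la\theta,u\ra$ when independence holds only approximately, and we know of no earlier minimax lower bound in which the dependence contributes a term of its own to this problem.

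In this paper, we show that the $\sqrt n$ barrier returns under arbitrarily weak dependence of unknown form. We keep the eigengap and nondegeneracy assumptions of \cite{KLN}. The sample remains jointly Gaussian, and each observation has exactly the law $N(0,\Sigma)$. We only allow correlations of total size $\eps$ between observations, in the sense of Definition \ref{def:D}. These change the variance of every linear functional of the sample covariance by a factor of at most $1\pm\eps^2$. Nevertheless, for $\rr(\Sigma)=o(n)$ and $\eps\le1$, the minimax rate becomes
\[
\frac1{\sqrt n}+\eps^2\,\frac{\rr(\Sigma)}{n}.
\]
When $\eps\to0$ we also find the exact local minimax constant, on both sides of the transition and at it. The constant is attained by the estimator of \cite{KLN}, provided that the sample is split at random.

The van Trees argument of \cite{KLN} accounts for the first term only. For the second we compare two mixtures, as is customary for nonlinear functionals \cite{BR,RTLV,BKW}. The difficulty is that the mixtures range over $n\times n$ correlation matrices and must be close in total variation, while the values of the functional may be a power of $n$ standard errors apart. We choose a prior whose posterior is nearly Gaussian and is centered at a multiple of the off-diagonal part of the Gram matrix of the data. Reversing the sign of the correlations in one direction of the Hilbert space can then be compensated by a random perturbation of $\Sigma$ of rank two. The compensation is accurate enough to give the sharp constant.

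\section{Preliminaries}

\subsection{Notation and parameter classes}

Let $\HH$ be an infinite-dimensional separable Hilbert space. Finite-dimensional models correspond to covariances of finite rank. We write $\|\cdot\|$ for the norm of a vector and for the operator norm, $\|\cdot\|_2$ for the Hilbert--Schmidt norm and $\|\cdot\|_1$ for the nuclear norm. All inner products are denoted by $\la\cdot,\cdot\ra$, and $(x\otimes y)z=\la y,z\ra x$. Total variation distance and Kullback--Leibler divergence are denoted by $\TV$ and $\KL$.

Fix an integer $k\ge1$, constants $a>1$, $\sigma_0>0$, $K>2$, and unit vectors $u,e\in\HH$. Unless stated otherwise, the constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $k,a,\sigma_0,K$.

Let $\lambda_1\ge\lambda_2\ge\dots$ be the eigenvalues of a covariance operator $\Sigma$, counted with multiplicity, and let $\lambda_0=\infty$. Put $\mu=\lambda_k$ and $g(\Sigma)=\min(\lambda_{k-1}-\mu,\mu-\lambda_{k+1})$. If $g(\Sigma)>0$, let $\theta=\theta(\Sigma)$ be a unit eigenvector for $\mu$ with $\la\theta,e\ra\ge0$. The vector $e$ serves only to fix the sign. Our target is
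\[
f=f(\Sigma):=\la\theta(\Sigma),u\ra .
\]
Let $C$ be the operator that vanishes on $\theta$ and equals $(\mu-\Sigma)^{-1}$ on $\theta^\perp$. The efficient variance for independent data is
\[
\sigma^2=\sigma^2(\Sigma):=\mu\la\Sigma Cu,Cu\ra .
\]
We work with the following version of the class used in \cite{KLN}:
\[
\mathcal S(\fr):=\bigl\{\Sigma:\ \rr(\Sigma)\le\fr,\ \ \|\Sigma\|\le a\,g(\Sigma),\ \ \sigma(\Sigma)\ge\sigma_0,\ \ \la\theta(\Sigma),e\ra\ge1/a\bigr\}.
\]
On this class, $w:=\Sigma^{1/2}Cu/\|\Sigma^{1/2}Cu\|$ is a unit vector orthogonal to $\theta$, and
\begin{equation}\label{eq:w}
\Sigma^{1/2}\theta=\sqrt\mu\,\theta,\qquad \Sigma^{1/2}Cu=\frac{\sigma}{\sqrt\mu}\,w .
\end{equation}

\subsection{Weakly dependent samples and their sample covariance}

For jointly Gaussian $X_1,\dots,X_n$, let $\rho_{st}$ be the maximal correlation of $X_s$ and $X_t$, that is, the supremum of the correlations of $\la X_s,x\ra$ and $\la X_t,y\ra$ over $x,y\in\HH$.

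\begin{definition}\label{def:D}
The class $\mathcal D_n(\Sigma,\eps)$ consists of the centered Gaussian laws $P$ of $(X_1,\dots,X_n)$ under which every $X_s$ has covariance $\Sigma$,
\begin{equation}\label{eq:D1}
\frac1n\sum_{s\ne t}\rho_{st}^2\le\eps^2,
\end{equation}
and, for all $x_1,\dots,x_n\in\HH$,
\begin{equation}\label{eq:D2}
\Bigl|\Var\Bigl(\sum_s\la X_s,x_s\ra\Bigr)-\sum_s\Var\la X_s,x_s\ra\Bigr|\le K\eps\sum_s\Var\la X_s,x_s\ra .
\end{equation}
\end{definition}

Both conditions are preserved when the same linear map is applied to every $X_s$. We write $\Gamma_{st}:=\E(X_s\otimes X_t)$ for $s\ne t$.

If $\Sigma$ has finite rank, then $X_s=\Sigma^{1/2}\xi_s$ with $\xi_s$ standard normal in the range of $\Sigma$. The array $\xi=(\xi_1,\dots,\xi_n)$ has covariance $I+\Delta$, where the block matrix $\Delta$ satisfies
\begin{equation}\label{eq:Delta}
\|\Delta\|\le K\eps,\qquad \Delta_{ss}=0,\qquad \|\Delta_{st}\|=\rho_{st},\qquad \Gamma_{st}=\Sigma^{1/2}\Delta_{st}\Sigma^{1/2}\quad(s\ne t).
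\end{equation}
For a self-adjoint $M$ and $s\neq t$,
\begin{equation}\label{eq:design}
\bigl|\mathrm{Cov}(\la M\xi_s,\xi_s\ra,\la M\xi_t,\xi_t\ra)\bigr|=2|\tr(M\Delta_{st}M\Delta_{ts})|\le\rho_{st}^2\Var\la M\xi_s,\xi_s\ra .
\end{equation}
So \eqref{eq:D1} keeps the variance of each linear functional of the sample covariance within a factor $1\pm\eps^2$ of its i.i.d.\ value.

For the sample covariance $\hat\Sigma$ of $N$ independent Gaussian observations with $\|\Sigma\|=1$ and $\rr(\Sigma)\le N$, it is proved in \cite{KL17} that, for $z\ge1$, with probability at least $1-e^{-z}$,
\begin{equation}\label{eq:KL}
\|\hat\Sigma-\Sigma\|\lesssim\sqrt{\rr(\Sigma)/N}+\sqrt{z/N}+z/N .
\end{equation}
The next lemma transfers this to dependent arrays. For a set $J$ of $N$ indices, put
\[
W_J(x,y):=\frac1{2N}\sum_{s\in J}\Sigma^{1/2}(x_s\otimes y_s+y_s\otimes x_s)\Sigma^{1/2}.
\]

\begin{lemma}\label{lem:norm}
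Let $\Sigma$ have finite rank, $\|\Sigma\|=1$ and $\rr(\Sigma)\le N$. Let $x,y$ be independent centered Gaussian arrays with covariances at most $(1+K)I$. Then
\[
\E^{1/4}\|W_J(x,y)\|^4\lesssim\sqrt{\rr(\Sigma)/N}.
\]
If each $x_s$ is standard normal, the same bound holds for $W_J(x,x)-\Sigma$. In that case, for each $c_0>0$ there is $c_1>0$ such that $\PP\{\|W_J(x,x)-\Sigma\|>c_0\}\le c_1^{-1}e^{-c_1N}$ whenever $\rr(\Sigma)\le c_1N$.
\end{lemma}

\begin{proof}
Let $\Phi$ be convex and let $\zeta,\zeta'$ be independent standard arrays. Adding independent Gaussian arrays to $x$ and $y$ and using Jensen's inequality gives
\[
\E\Phi(W_J(x,y))\le\E\Phi((1+K)W_J(\zeta,\zeta')).
\]
If $x'$ is an independent copy of $x$, then $W_J(x,x)-W_J(x',x')=W_J(x+x',x-x')$ has the law of $2W_J(x,x')$. In particular, $2W_J(\zeta,\zeta')$ is distributed as the difference of two independent copies of $\hat\Sigma$. When each $x_s$ is standard, the same identity and Jensen's inequality give $\E\Phi(W_J(x,x)-\Sigma)\le\E\Phi(2W_J(x,x'))$. Take $\Phi=\|\cdot\|^4$ and $\Phi=(\|\cdot\|-c_0/2)_+$, and integrate \eqref{eq:KL}.
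\end{proof}

\subsection{Perturbation theory and the bias constant}

Let $\Sigma\in\mathcal S(\fr)$ and $\|\Sigma\|=1$. On an operator norm ball around $\Sigma$ whose radius depends only on $a$, the quantities $\mu,\theta,C$ are analytic, with bounds on their derivatives that do not involve the dimension. The Rayleigh--Schr\"odinger expansion \cite{Kato} gives $\theta(\Sigma+E)=\theta+CE\theta+O(\|E\|^2)$ and
\begin{equation}\label{eq:expand}
f(\Sigma+E)=f+\la Cu,E\theta\ra+q(E)+O(\|E\|^3),
\end{equation}
where
\begin{equation}\label{eq:q}
q(E):=\la Cu,ECE\theta\ra-\la C^2u,E(\theta\otimes\theta)E\theta\ra-\frac f2\|CE\theta\|^2 .
\end{equation}
Define the scale invariant quantities
\[
L:=\sum_{j\ne k}\frac{\lambda_j}{|\mu-\lambda_j|},\qquad
A:=\frac12\sum_{j\ne k}\frac{\mu\lambda_j}{(\mu-\lambda_j)^2},\qquad
B=B(\Sigma):=\sqrt{\sigma^2L^2+f^2A^2}.
\]
The minimax risk will turn out to be
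\begin{equation}\label{eq:R}
R_n(\Sigma,\eps):=\frac{\sigma^2(\Sigma)}{n}+\frac{\eps^4B^2(\Sigma)}{n^2}.
\end{equation}
Local statements refer to the following sets of covariance operators:
\[
\mathcal U(\Sigma,\delta):=\bigl\{\Sigma':\ \|\Sigma'-\Sigma\|\le\delta\|\Sigma\|,\ \ |\tr\Sigma'-\tr\Sigma|\le\delta\tr\Sigma\bigr\}.
\]

\begin{lemma}\label{lem:R}
Let $\Sigma\in\mathcal S(\fr)$ and $\eps\le1$. Then $\sigma\le a$ and $B\lesssim\rr(\Sigma)\lesssim B+1$, so that
\[
R_n(\Sigma,\eps)\asymp \frac1n+\frac{\eps^4\rr^2(\Sigma)}{n^2}.
\]
If $\delta$ is smaller than a constant, every $\Sigma'\in\mathcal U(\Sigma,\delta)$ belongs to the class $\mathcal S$ with parameters $2\fr,2a,\sigma_0/2$, and $R_n(\Sigma',\eps)=(1+O(\delta))R_n(\Sigma,\eps)$.
\end{lemma}

\begin{proof}
Let $\|\Sigma\|=1$. The first claim follows from $\|C\|\le a$ and $L\ge\rr(\Sigma)-k$. For the second, note that $\mu,g,\theta,\sigma$ change by $O(\delta)$, and so do the $k-1$ terms of $L$ and $A$ with $j<k$. Each term with $j>k$ has the form $\lambda_j\phi_1(\mu)+\lambda_j^2\phi_2(\mu,\lambda_j)$, with $\phi_1,\phi_2$ bounded and Lipschitz on the relevant range. The trace constraint controls the sum of the first parts, and Weyl's inequality controls the sum of the second parts. Hence $L$, $A$ and $B$ change by $O(\delta\rr(\Sigma))$.
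\end{proof}

\section{Main Results}

We first describe the estimator. It is the one of \cite{KLN}, applied to a random split. Independently of the data, choose a uniformly distributed partition $\mathcal I=(I_1,I_2,I_3)$ of $\{1,\dots,n\}$ with sizes $n_1=n-2m$ and $n_2=n_3=m$. Let $S_i:=n_i^{-1}\sum_{s\in I_i}X_s\otimes X_s$. Let $\hat\theta_i$ be a unit eigenvector for the $k$-th eigenvalue of $S_i$, with $\la\hat\theta_i,e\ra\ge0$. Set
\[
\hat d:=\frac{\la\hat\theta_1,\hat\theta_2\ra}{\la\hat\theta_2,\hat\theta_3\ra^{1/2}},\qquad
\hat T_n:=\frac{\la\hat\theta_1,u\ra}{\max(\hat d,1/2)},
\]
with $\hat d:=1$ if $\la\hat\theta_2,\hat\theta_3\ra\le0$. Its linear term and its leading bias are
\begin{align}
\ell_n&:=\la Cu,(S_1-\Sigma)\theta\ra,\notag\\
b(P)&:=\frac1{n^2}\sum_{s\ne t}\Bigl[\la Cu,\Gamma_{st}\theta\ra\tr(C\Gamma_{st})-\frac f2\la\theta,\Gamma_{st}\theta\ra\tr(C^2\Gamma_{st})\Bigr].\label{eq:b}
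\end{align}
Expectations include the randomness of the split.

\begin{thm}\label{thm:upper}
Let $1\le\fr_n=o(n)$, $0<\eps_n\le1$ and $m\asymp n^{5/6}\fr_n^{1/6}$. The following hold uniformly in $\Sigma\in\mathcal S(\fr_n)$ and $P\in\mathcal D_n(\Sigma,\eps_n)$ as $n\to\infty$. First,
\begin{equation}\label{eq:upper}
\E_P\bigl(\hat T_n-f(\Sigma)-\ell_n-b(P)\bigr)^2=o\bigl(R_n(\Sigma,\eps_n)\bigr),\qquad |b(P)|\le\frac{\eps_n^2B(\Sigma)}n,
\end{equation}
and $\E_P(\hat T_n-f(\Sigma))^2\lesssim R_n(\Sigma,\eps_n)$. If, in addition, $\eps_n\to0$, then $\sqrt n\,\ell_n/\sigma(\Sigma)$ converges in distribution to $N(0,1)$ and
\[
\E_P(\hat T_n-f(\Sigma))^2\le(1+o(1))R_n(\Sigma,\eps_n).
\]
\end{thm}

The proof is given in Section \ref{sec:upper}. One might hope to estimate $b(P)$ and subtract it, as is done with the bias of the plug-in estimator. Our main result, proved in Section \ref{sec:lower}, shows that this cannot lower the worst case risk by any fixed fraction. The infima below are over all estimators, including randomized ones.

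\begin{thm}\label{thm:lower}
Let $1\le\fr_n=o(n)$ and $0<\eps_n\to0$. Let $\Sigma_n\in\mathcal S(\fr_n)$ be arbitrary, and let $\delta_n\to0$ satisfy $\rr(\Sigma_n)=o(n\delta_n^2)$. Then
\[
\inf_{T_n}\ \sup_{\Sigma\in\mathcal U(\Sigma_n,\delta_n)}\ \sup_{P\in\mathcal D_n(\Sigma,\eps_n)}\E_P\bigl(T_n-f(\Sigma)\bigr)^2
=(1+o(1))\Bigl(\frac{\sigma^2(\Sigma_n)}n+\frac{\eps_n^4B^2(\Sigma_n)}{n^2}\Bigr).
\]
\end{thm}

We now state the consequences for the full model
\[
\mathcal P_n:=\bigcup_{\Sigma\in\mathcal S(\fr_n)}\mathcal D_n(\Sigma,\eps_n).
\]

\begin{corollary}\label{cor}
Suppose that some covariance $\Sigma_*$ of finite rank satisfies the last three inequalities in the definition of $\mathcal S(\fr)$ strictly. Let $\fr_n\to\infty$, $\fr_n=o(n)$ and $0<\eps_n\le1$.
\begin{enumerate}
\item[(i)] For all large $n$,
\[
\inf_{T_n}\sup_{P\in\mathcal P_n}\E_P(T_n-f(\Sigma))^2\asymp\frac1n+\frac{\eps_n^4\fr_n^2}{n^2}.
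\]
\item[(ii)] Let $\eps_n\to0$. There exist estimators $T_n$ such that $\sqrt n(T_n-f(\Sigma))/\sigma(\Sigma)$ converges in distribution to $N(0,1)$ uniformly over $\mathcal P_n$ if and only if $\eps_n^2\fr_n=o(\sqrt n)$.
\item[(iii)] Let $\eps_n\to0$ and $\liminf\eps_n^2\fr_n/\sqrt n>0$. Consider a confidence interval for $f(\Sigma)$ with coverage at least $1-\alpha$ over $\mathcal P_n$. Under some $P\in\mathcal P_n$, its length is $\gtrsim\eps_n^2\fr_n/n$ with probability at least $1-2\alpha-o(1)$.
\end{enumerate}
\end{corollary}

\begin{remark}
By (ii), the normal approximation in Theorem 3.3 of \cite{KLN} can be extended to every sequence $\eps_n\to0$ exactly when $\fr_n=O(\sqrt n)$. Apart from the boundary case, this is the range in which the plug-in estimator is already efficient for independent data. If $\fr_n=n^\kappa$ with $1/2<\kappa<1$, efficiency is lost when the root mean square correlation between two observations reaches $n^{-1/4-\kappa/2}$. For $\kappa$ close to $1$, this is about $n^{-3/4}$.
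\end{remark}

\begin{remark}
The two terms of $B$ have different origins. By Lemma 4.9 of \cite{KLN}, the leading bias of the plug-in estimator for independent data is $-fA/n$. Dependence makes a fraction $\eps^2$ of this bias irremovable. The term $\sigma L$ has no counterpart for independent Gaussian data, and it does not vanish when $f=0$. It therefore also limits inference on whether a loading is zero. For example, in the spiked model $\Sigma=I_d+\lambda\,\theta\otimes\theta$ with $u\in\mathbb R^d$,
\[
R_n(\Sigma,\eps)=\frac{(1+\lambda)(1-f^2)}{\lambda^2n}
+\frac{\eps^4(d-1)^2}{n^2}\,\frac{1+\lambda}{\lambda^4}\Bigl(1-f^2+\frac{(1+\lambda)f^2}4\Bigr).
\]
\end{remark}

\begin{remark}
If $\Sigma_n$ has rank at most $n$, the covariances used in the lower bound are perturbations of $\Sigma_n$ of rank at most three. Theorem \ref{thm:lower} then also holds for the nuclear norm balls $\|\Sigma-\Sigma_n\|_1\le\delta_n\|\Sigma_n\|$, which are the type of neighbourhood considered in \cite{KLN}.
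\end{remark}

\begin{remark}
The lower bound uses the fact that the pattern of correlations is unknown. The least favourable laws are neither stationary nor separable, and we make no claim about the minimax risk over those subclasses. When $\eps$ does not tend to zero, we obtain the rate but not the constant.
\end{remark}

\section{Proof of Theorem \ref{thm:upper}}\label{sec:upper}

By scale invariance, assume that $\|\Sigma\|=1$. Write $r=\rr(\Sigma)$, $\eps=\eps_n$ and $\eta=K\eps$. We first replace $\hat T_n$ by a smooth function of $S=(S_1,S_2,S_3)$. Triples of operators are given the maximum of the three operator norms, and $\bar\Sigma:=(\Sigma,\Sigma,\Sigma)$.

\begin{lemma}\label{lem:F}
There are a constant $c_0>0$ and a real function $F$ of triples of self-adjoint operators with the following properties. The function $F$ and its first four derivatives are bounded by a constant, and $F(S)=\hat T_n$ if $\|S-\bar\Sigma\|\le c_0$. Moreover, $F(\bar\Sigma)=f$, $F'(\bar\Sigma)[E]=\la Cu,E_1\theta\ra$, and
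\begin{equation}\label{eq:F2}
\tfrac12F''(\bar\Sigma)[E,E]=\la Cu,E_1CE_1\theta\ra-\la C^2u,E_1(\theta\otimes\theta)E_1\theta\ra+f\sum_{i,j=1}^3c_{ij}\la\theta,E_iC^2E_j\theta\ra,
\end{equation}
where the $c_{ij}$ are numerical constants with $\sum_{i,j}c_{ij}=-1/2$.
\end{lemma}

\begin{proof}
Let $\chi$ be a smooth function that equals $1$ within distance $1/(4a)$ of $\mu$ and vanishes beyond distance $1/(2a)$. By Duhamel's formula, the $j$-th derivative of $M\mapsto e^{\mathrm izM}$ on self-adjoint operators has norm at most $|z|^j$. By Fourier inversion, the first four derivatives of $M\mapsto\chi(M)$ are bounded by a constant.

Put $x_i=\chi(S_i)\theta$. If $S$ is close to $\bar\Sigma$, then $\hat\theta_i=x_i/\|x_i\|$ and all the numbers $\la x_i,x_j\ra$ are close to $1$. Thus $\hat T_n$ is a smooth function of these numbers and of $\la x_1,u\ra$. Multiplying it by a smooth cutoff in these finitely many real variables defines $F$.

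With $S=\bar\Sigma+E$ and $z_i=CE_i\theta$, we have $\la\hat\theta_i,\hat\theta_j\ra=1-\frac12\|z_i-z_j\|^2+O(\|E\|^3)$. Hence
\[
1/\hat d=1+\tfrac12\|z_1-z_2\|^2-\tfrac14\|z_2-z_3\|^2+O(\|E\|^3).
\]
Multiplying by \eqref{eq:expand} gives \eqref{eq:F2}, with
\[
\sum_{i,j}c_{ij}\la z_i,z_j\ra=-\tfrac12\|z_1\|^2+\tfrac12\|z_1-z_2\|^2-\tfrac14\|z_2-z_3\|^2 .\qedhere
\]
\end{proof}

We will prove that, for all large $n$,
\begin{equation}\label{eq:rem}
\E^{1/2}\bigl(F(S)-f-\ell_n-b(P)\bigr)^2\lesssim\frac{\sqrt r}m+\frac n{m^2}+\frac{\sqrt n\,r}{m^2}+\eps^2\Bigl(\frac rm\Bigr)^{3/2}.
\end{equation}
By the choice of $m$, the first three terms are $o(n^{-1/2})$ and the last is $o(\eps^2r/n)$. Also, $\hat T_n$ and $F(S)$ are bounded, and by Lemma \ref{lem:norm} they differ with probability exponentially small in $m$. So \eqref{eq:rem} and Lemma \ref{lem:R} imply the first claim in \eqref{eq:upper}.

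We may assume that $\Sigma$ has finite rank. Indeed, the bounds of this section and of Lemma \ref{lem:norm} concern continuous functions of the data and do not involve the rank. The general case follows by projecting on the first $d$ eigenvectors and letting $d\to\infty$ with $n$ fixed.

We use the representation \eqref{eq:Delta}. For a fixed partition $\mathcal I$, put $W=(W_{I_1},W_{I_2},W_{I_3})$ and $G(\xi):=F(W(\xi,\xi))=F(S)$.

\begin{lemma}\label{lem:var}
For each fixed partition, $\Var(G-\ell_n)\lesssim r/m^2$.
\end{lemma}

\begin{proof}
The derivative of $G-\ell_n$ in the direction of an array $x$ is $2(F'(S)-F'(\bar\Sigma))[W(\xi,x)]$. By the Cauchy--Schwarz inequality, $\|W(\xi,x)\|\le\|S\|^{1/2}\|x\|/\sqrt m$. Therefore
\[
\|\nabla(G-\ell_n)\|^2\lesssim\|S-\bar\Sigma\|^2\|S\|/m.
\]
Since $I+\Delta\preceq(1+K)I$, the claim follows from the Gaussian Poincar\'e inequality and Lemma \ref{lem:norm}.
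\end{proof}

To describe the mean, let $i(s)$ be the index of the part containing $s$. For $s\ne t$, put
\[
\alpha_{st}:=\la Cu,\Gamma_{st}\theta\ra\tr(C\Gamma_{st}),\qquad
\alpha'_{st}:=\la\theta,\Gamma_{st}\theta\ra\tr(C^2\Gamma_{st}),
\]
and define
\[
b_{\mathcal I}:=\sum_{s\ne t}\frac{\mathbf 1\{i(s)=i(t)=1\}\,\alpha_{st}+f\,c_{i(s)i(t)}\,\alpha'_{st}}{n_{i(s)}n_{i(t)}} .
\]

\begin{lemma}\label{lem:mean}
For each fixed partition,
\[
|\E G-f-b_{\mathcal I}|\lesssim\frac{\sqrt r}m+\frac n{m^2}+\eps^2\Bigl(\frac rm\Bigr)^{3/2}.
\]
\end{lemma}

\begin{proof}
For $\tau\in[0,1]$, let $\xi^\tau\sim N(0,I+\tau\Delta)$ and $\varphi(\tau):=\E G(\xi^\tau)$.

{\it The independent case.} We use Lemma 5.2 of \cite{KLN}, whose hypotheses hold once $a^2r/m$ is below a numerical constant. It states that, for i.i.d.\ data, eigenvectors aligned with $\theta$ and $z\ge1$, with probability at least $1-e^{-z}$,
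\[
|\hat T_n-f-\ell_n|\lesssim\max\bigl(\sqrt{r/m},\sqrt{z/m},z/m\bigr)\sqrt{z/m}.
\]
That alignment agrees with ours when $\|S-\bar\Sigma\|\le c_0$. Since $\E\ell_n=0$, integration gives $|\varphi(0)-f|\lesssim\sqrt r/m$.

{\it Interpolation.} Let $x,x'$ be jointly Gaussian standard arrays with cross-covariance $\Delta/\eta$. They exist because $\|\Delta\|\le\eta$, and they are exchangeable because $\Delta$ is symmetric. Let $(y,y')$ be a copy of $(x,x')$, with $(x,x')$, $(y,y')$ and $\xi^\tau$ independent. Differentiating a Gaussian expectation with respect to the covariance gives
\[
\varphi'(\tau)=\tfrac12\E\la\Delta,\nabla^2G(\xi^\tau)\ra,\qquad
\varphi''(\tau)=\tfrac{\eta^2}4\,\E\,G^{(4)}(\xi^\tau)[x,x',y,y'].
\]
The function $G$ is even in each $\xi_s$ separately. So the off-diagonal blocks of $\E\nabla^2G(\xi^0)$ vanish, and $\varphi'(0)=0$.

By the chain rule, $G^{(4)}(\xi^\tau)[x,x',y,y']$ is a sum over the partitions of $\{x,x',y,y'\}$ into singletons and pairs. A partition with $j$ blocks contributes $F^{(j)}(W(\xi^\tau,\xi^\tau))$ applied to $j$ arguments. The argument is $2W(\xi^\tau,v)$ for a singleton $\{v\}$, and $2W(v,v')$ for a pair $\{v,v'\}$.

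Since $\Delta_{ss}=0$, we have $\E W(x,x')=0$. Thus every term containing the block $\{x,x'\}$ or $\{y,y'\}$ has mean zero. In every other term, each argument is $2W$ evaluated at two independent arrays. By Lemma \ref{lem:norm} and H\"older's inequality, those with $j\ge3$ contribute $O((r/m)^{3/2})$. Two terms with $j=2$ remain, and they have equal means. In them we may replace $F''(W(\xi^\tau,\xi^\tau))$ by $F''(\bar\Sigma)$ at a further cost of $O((r/m)^{3/2})$. Taylor's formula now yields
\begin{equation}\label{eq:interp}
\varphi(1)-\varphi(0)=\eta^2\,\E F''(\bar\Sigma)[W(x,y),W(x',y')]+O\bigl(\eta^2(r/m)^{3/2}\bigr).
\end{equation}

{\it The main term.} Each term of \eqref{eq:F2} has the form $\la v,E_iME_jv'\ra$, where $M$ is self-adjoint and $v,v',M$ are bounded. By exchangeability and a direct expansion, its contribution to \eqref{eq:interp} is
\begin{multline*}
2\eta^2\,\E\la v,W_{I_i}(x,y)MW_{I_j}(x',y')v'\ra\\
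=\frac1{n_in_j}\sum_{s\in I_i,\ t\in I_j,\ s\ne t}\bigl[\la v,\Gamma_{st}v'\ra\tr(M\Gamma_{st})+\la v,\Gamma_{st}M\Gamma_{st}v'\ra\bigr].
\end{multline*}
The second summand is $O(\rho_{st}^2)$, and so is the first when $M=\theta\otimes\theta$. By \eqref{eq:D1}, these contribute $O(n/m^2)$ in total. The remaining summands add up to $b_{\mathcal I}$.
\end{proof}

\begin{lemma}\label{lem:split}
For the random partition, $\E^{1/2}(b_{\mathcal I}-b(P))^2\lesssim\sqrt n\,r/m^2$.
\end{lemma}

\begin{proof}
We regard arrays indexed by $s\ne t$ as $n\times n$ matrices with zero diagonal. By \eqref{eq:Delta}, the matrix $(\la v,\Gamma_{st}v'\ra)$ has operator norm at most $\eta\|\Sigma^{1/2}v\|\|\Sigma^{1/2}v'\|$. Summing over the eigenvectors of $\Sigma$ shows that $(\tr(C\Gamma_{st}))$ and $(\tr(C^2\Gamma_{st}))$ have operator norm $O(\eta r)$. By the Cauchy--Schwarz inequality, all absolute row and column sums of $(\alpha_{st})$ and $(\alpha'_{st})$ are $O(\eta^2r)=O(r)$.

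Exchanging the labels of two indices therefore changes $b_{\mathcal I}$ by $O(r/m^2)$. The Doob martingale that reveals $i(1),\dots,i(n)$ in turn has increments of the same order. Hence $\Var(b_{\mathcal I})\lesssim nr^2/m^4$.

Finally, $\PP\{i(s)=i,\ i(t)=j\}=n_in_jn^{-2}(1+O(1/m))$ for $s\ne t$. Since $\sum c_{ij}=-1/2$, this gives $\E b_{\mathcal I}=b(P)+O(r/(nm))$.
\end{proof}

Lemmas \ref{lem:var}--\ref{lem:split} prove \eqref{eq:rem}. We next bound $b(P)$. The traces in \eqref{eq:b} are symmetric in $s,t$. So in the other factors we may replace $\Delta_{st}$ by $\tilde\Delta_{st}:=(\Delta_{st}+\Delta_{ts})/2$. We have $|\tr(C\Gamma_{st})|\le\rho_{st}L$ and $\frac\mu2|\tr(C^2\Gamma_{st})|\le\rho_{st}A$. By \eqref{eq:w} and the orthogonality of $w$ and $\theta$, each summand is at most
\[
\rho_{st}\bigl(\sigma L\,|\la w,\tilde\Delta_{st}\theta\ra|+|f|A\,|\la\theta,\tilde\Delta_{st}\theta\ra|\bigr)\le\rho_{st}B\,\|\tilde\Delta_{st}\theta\|\le\rho_{st}^2B
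\]
in absolute value. Thus $|b(P)|\le\eps^2B/n$.

It remains to study the linear term. Given the partition,
\[
\ell_n=\frac\sigma{n_1}\sum_{s\in I_1}\la\xi_s,\theta\ra\la\xi_s,w\ra .
\]
It has mean zero and, by \eqref{eq:design}, variance $\sigma^2n_1^{-1}(1+O(\eps^2))$. Together with \eqref{eq:upper}, this gives both risk bounds. Diagonalizing the quadratic form shows that $\sqrt n\,\ell_n/\sigma$ has the law of $\sum_j\omega_j(\zeta_j^2-1)$, with independent standard normal $\zeta_j$ and $\max_j|\omega_j|\lesssim n^{-1/2}$. If $\eps\to0$, its variance tends to $1$, and Lyapunov's theorem gives the normal limit. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

The upper bound follows from Theorem \ref{thm:upper} and Lemma \ref{lem:R}.

For the lower bound we construct two random $n\times(p+2)$ data matrices $(Y_1,Y_2,Z)$. In both, the $p$ columns of $Z$ have a common correlation matrix close to $I+U$, where $U$ is random. One of the columns $Y_1,Y_2$ has correlations $U$. The other has correlations close to $-U$ and, in addition, a small random regression on $Z$. We show that the data do not reveal which column is which. We then embed the two columns in $\HH$ so that the regression moves $f$ in opposite directions.

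Throughout, $n$ is large, $\eps=\eps_n$, $0\le p\le n$, and
\begin{equation}\label{eq:nu}
\nu:=\frac n{\eps^2}\bigl(1+\eps^{1/2}+n^{-1/2}\bigr)^2,\qquad c:=1-\frac{2p}\nu\in[1-2\eps^2,1].
\end{equation}

\subsection{A prior on correlation matrices}

Let $\mathcal O$ be the space of symmetric $n\times n$ matrices with zero diagonal, equipped with $\|\cdot\|_2$. Let $\mathcal O_0:=\{U\in\mathcal O:\|U\|\le1/4\}$. To keep the observations identically distributed, we parametrize correlation matrices by the off-diagonal part of their inverses, as in covariance selection \cite{Dempster}.

\begin{lemma}\label{lem:Lambda}
There is a smooth map $U\mapsto\Lambda(U)$ from $\mathcal O$ to the diagonal matrices such that $\Psi(U):=(\Lambda(U)-U)^{-1}$ is positive definite with unit diagonal. Put $\psi(U):=\tr\Lambda(U)+\log\det\Psi(U)$. For $U\in\mathcal O_0$ and $V\in\mathcal O$,
\begin{gather*}
\|\Psi(U)\|\le4/3,\qquad\|\Psi(U)-I-U\|\lesssim\|U\|^2,\\
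\|\Lambda'(U)[V]\|_2\lesssim\|V\|_2,\qquad\psi''(U)[V,V]\le2\|V\|_2^2 .
\end{gather*}
\end{lemma}

\begin{proof}
Consider $\tr(\Lambda-U)-\log\det(\Lambda-U)$ as a function of a diagonal matrix $\Lambda\succ U$. Its Hessian is positive definite, and it tends to infinity at the boundary and at infinity. Let $\Lambda(U)$ be its unique minimizer, which is smooth by the implicit function theorem. The first order condition says that $\Psi$ has unit diagonal.

We have $\Lambda_{ss}=(\Psi^{-1})_{ss}\ge1/\Psi_{ss}=1$, so $\|\Psi\|\le4/3$ on $\mathcal O_0$. The diagonal of the identity $(\Lambda-U)\Psi=I$ reads
\[
\Lambda_{ss}-1=(U\Psi)_{ss}=(U(\Psi-I))_{ss}.
\]
The first equality gives $\|\Lambda-I\|\lesssim\|U\|$, and hence $\Psi-I=\Psi(I-\Lambda+U)$ has norm $O(\|U\|)$. The second equality then gives $\|\Lambda-I\|\lesssim\|U\|^2$. So $\Psi-I-U=\Psi(I-\Lambda)+(\Psi-I)U$ has norm $O(\|U\|^2)$.

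Let a dot denote the derivative in the direction $V$. The matrix $\dot\Psi=\Psi(V-\dot\Lambda)\Psi$ has zero diagonal. Therefore $\dot\Lambda$ and $V-\dot\Lambda$ are orthogonal for the inner product $\la M,M'\ra_\Psi=\tr(M\Psi M'\Psi)$, and both have norm at most $\|V\|_\Psi$. Since $\|\Psi\|$ and $\|\Psi^{-1}\|$ are bounded, this gives the bound on $\dot\Lambda$. Finally, $\dot\psi=\la\Psi,V\ra$, so that $\ddot\psi=\la\dot\Psi,V\ra=\|V-\dot\Lambda\|_\Psi^2\le\frac{16}9\|V\|_2^2$.
\end{proof}

Our prior is
\begin{equation}\label{eq:prior}
\pi(dU)\ \propto\ \exp\Bigl(-\frac\nu4\|U\|_2^2+\frac p2\psi(U)\Bigr)\mathbf 1_{\mathcal O_0}(U)\,dU .
\end{equation}
The term with $\psi$ is chosen to cancel the determinant in the likelihood, in the manner of a Hubbard--Stratonovich transformation.

\begin{lemma}\label{lem:prior}
Let $\nu':=\nu-2n$. Under $\pi$,
\[
\sqrt{\nu'}\,\|U\|\le2\sqrt n+O_P(1),\qquad\sqrt{\nu'}\,\|U\|_2\le n+O_P(1).
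\]
\end{lemma}

\begin{proof}
Let $\gamma'$ be the law under which the $U_{st}$, $s<t$, are independent $N(0,1/\nu')$. Its density is proportional to $\exp(-\nu'\|U\|_2^2/4)$. By Lemma \ref{lem:Lambda} and $p\le n$, the density $d\pi/d\gamma'$ is log-concave. The prior is invariant under conjugation by diagonal sign matrices, so it is centered.

Harg\'e's inequality \cite{Harge} states that if a centered law has a log-concave density with respect to a centered Gaussian law, then every convex function has at most the Gaussian expectation under it. Apply this to $(\sqrt{\nu'}\|U\|-2\sqrt n)_+$ and $(\sqrt{\nu'}\|U\|_2-n)_+$. Both have bounded expectation under $\gamma'$. For the second this is Gaussian concentration. For the first it is the standard bound for the Gaussian orthogonal ensemble, combined with Jensen's inequality to remove the diagonal.
\end{proof}

\subsection{Two indistinguishable mixtures}

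For $H\in\mathcal O$, let $\gamma_H$ be the Gaussian law on $\mathcal O$ with density proportional to $\exp(-\nu\|U-H\|_2^2/4)$. For $U\in\mathcal O_0$, let $V(U):=\diag(I+U,\,cI-U)$, a matrix of size $2n$.

The next lemma allows a random covariance to be replaced by a fixed one. It tolerates a divergence of order $n$ between the mixing law and $\gamma_H$. The use of a conditional covariance as a Stein kernel is in the spirit of \cite{LNP}.

\begin{lemma}\label{lem:mix}
Let $\varrho$ be a probability measure on $\mathcal O_0$ and let $H\in\mathcal O_0$. Then
\[
\TV\Bigl(\int N(0,V(U))\,\varrho(dU),\ N(0,V(H))\Bigr)\lesssim\sqrt{\frac{n+\KL(\varrho\,\|\,\gamma_H)}\nu}.
\]
\end{lemma}

\begin{proof}
We start with a general bound. Let $V\succeq I/2$ be a bounded random matrix and let $V_0\succeq I/2$ be fixed. Given $V$, let $Y\sim N(0,V)$ and $Y'\sim N(0,V-I/2)$. We claim that
\begin{equation}\label{eq:stein}
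\TV\bigl(\mathrm{law}(Y),N(0,V_0)\bigr)\le\E\bigl\|\E(V\mid Y')-V_0\bigr\|_2 .
\end{equation}
For a Borel set $\mathcal A$, put $\phi(y):=\PP\{y+\zeta/\sqrt2\in\mathcal A\}$, where $\zeta$ is standard normal. Then
\[
\nabla^2\phi(y)=2\,\E\bigl[\mathbf 1_{\mathcal A}(y+\zeta/\sqrt2)(\zeta\otimes\zeta-I)\bigr].
\]
An indicator has variance at most $1/4$, and $\Var\la M\zeta,\zeta\ra=2\|M\|_2^2$ for symmetric $M$. Hence $\|\nabla^2\phi(y)\|_2\le\sqrt2$. Let $Y''\sim N(0,V_0-I/2)$ be independent of $(V,Y')$. Gaussian interpolation, conditionally on $V$, gives
\[
\PP\{Y\in\mathcal A\}-N(0,V_0)(\mathcal A)=\E\phi(Y')-\E\phi(Y'')
=\frac12\int_0^1\E\bigl\la V-V_0,\nabla^2\phi(\sqrt\tau\,Y'+\sqrt{1-\tau}\,Y'')\bigr\ra\,d\tau .
\]
Conditioning on $(Y',Y'')$ proves \eqref{eq:stein}.

Now take $V=V(U)$ with $U\sim\varrho$, and $V_0=V(H)$. The right side of \eqref{eq:stein} equals $\sqrt2\,\E\|\E(U\mid Y')-H\|_2$. The variational formula for relative entropy, applied to linear functions, shows that every law $\varrho'$ on $\mathcal O_0$ satisfies
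\[
\Bigl\|\int U\,\varrho'(dU)-H\Bigr\|_2^2\le\frac4\nu\KL(\varrho'\,\|\,\gamma_H).
\]
Apply this to the conditional law of $U$ given $Y'$ and average. We obtain
\[
\E\|\E(U\mid Y')-H\|_2^2\le\frac4\nu\bigl(\KL(\varrho\,\|\,\gamma_H)+\mathrm I(U;Y')\bigr),
\]
where $\mathrm I$ denotes mutual information. The spectrum of $V(U)-I/2$ lies in $[1/8,3/4]$, because $c\ge7/8$. Therefore
\[
\mathrm I(U;Y')\le\E\KL\bigl(N(0,V(U)-I/2)\,\|\,N(0,I)\bigr)\lesssim n.\qedhere
\]
\end{proof}

We can now define the mixtures. Let $i\in\{1,2\}$ and $j=3-i$. Draw independently
\[
U\sim\pi,\qquad\beta\sim N(0,2\nu^{-1}I_p).
\]
Given $(U,\beta)$, let $Z$ be an $n\times p$ matrix with independent $N(0,\Psi(U))$ columns, and let
\begin{equation}\label{eq:model}
Y_j\sim N(0,I+U),\qquad Y_i^0\sim N(0,cI-U),\qquad Y_i:=Y_i^0+Z\beta,
\end{equation}
with $Z$, $Y_j$ and $Y_i^0$ conditionally independent. Let $\bar P_i$ be the unconditional law of $(Y_1,Y_2,Z)$. Decompose the Gram matrix as
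\begin{equation}\label{eq:gram}
ZZ^\top=pI+D+\nu H,\qquad D\ \text{diagonal},\quad H\in\mathcal O,
\end{equation}
and put $H^*:=H\,\mathbf 1\{\|H\|\le1/8\}$. Let $Q$ be the law under which $Z$ has the same marginal as above and, given $Z$, the vectors $Y_1,Y_2$ are independent $N(0,I+H^*)$.

\begin{proposition}\label{prop:TV}
For $i=1,2$, we have $\TV(\bar P_i,Q)\lesssim\eps$.
\end{proposition}

\begin{proof}
Each row of $Z$ is standard normal, so $\E\|D\|_2^2=2np\le2n^2$. Since $\|\Psi(U)\|\le4/3$, we also have $\E\|ZZ^\top\|\lesssim n$. As $\nu\|H\|\le2\|ZZ^\top\|$, Markov's inequality gives $\PP\{\|H\|>1/8\}\lesssim\eps^2$. We now condition on a value of $Z$ with $\|H\|\le1/8$.

By \eqref{eq:gram}, the density of $Z$ given $U$ is proportional to
\[
(\det\Psi)^{-p/2}\exp\Bigl(-\frac12\la\Lambda-U,ZZ^\top\ra\Bigr)
=\exp\Bigl(-\frac p2\psi(U)+\frac\nu2\la U,H\ra-\frac12\la\Lambda(U),D\ra\Bigr).
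\]
Hence the posterior law of $U$ is
\[
\varrho(dU)\ \propto\ \exp\bigl(-\tfrac12\la\Lambda(U),D\ra\bigr)\,\bar\gamma_H(dU),
\]
where $\bar\gamma_H$ is $\gamma_H$ conditioned on $\mathcal O_0$. Under $\gamma_H$ we have $\E\|U-H\|\lesssim\eps$, so $\gamma_H(\mathcal O_0)\ge1/2$. A Gaussian law conditioned on a convex set satisfies the logarithmic Sobolev inequality with the constant of the unconditioned law \cite{BL}. With Lemma \ref{lem:Lambda}, this gives
\[
\KL(\varrho\,\|\,\gamma_H)\le\log2+\frac1\nu\int\Bigl\|\nabla\log\frac{d\varrho}{d\bar\gamma_H}\Bigr\|_2^2d\varrho\lesssim1+\frac{\|D\|_2^2}\nu .
\]
By Lemma \ref{lem:mix}, we may replace the conditional law of $(Y_j,Y_i^0)$ by $N(0,I+H)\otimes N(0,cI-H)$. The cost in total variation is $O(\sqrt{n/\nu}+\|D\|_2/\nu)$.

Given $Z$, the vector $Z\beta$ is $N(0,2ZZ^\top/\nu)$ and is independent of $(Y_j,Y_i^0)$. After the replacement, $Y_i$ is therefore Gaussian, independent of $Y_j$, with covariance
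\[
cI-H+\frac2\nu(pI+D+\nu H)=I+H+\frac2\nu D .
\]
Thus the regression has reversed the sign of $H$. By \eqref{eq:stein} with a nonrandom $V$, dropping the term $2D/\nu$ costs at most $2\|D\|_2/\nu$. Averaging over $Z$, the total cost is $O(\eps)$.
\end{proof}

\subsection{The least favourable covariances}

Assume that $\|\Sigma_n\|=1$ and write $r=\rr(\Sigma_n)$. We first pass to a covariance $\Sigma$ of rank at most $n$. If $\Sigma_n$ already has this property, let $\Sigma=\Sigma_n$. Otherwise put $N=\lfloor n/2\rfloor$ and keep the eigenvectors and the first $N$ eigenvalues. Replace each of the next $N$ eigenvalues by $N^{-1}\sum_{j>N}\lambda_j$, and replace the others by zero. Then $\tr\Sigma=\tr\Sigma_n$ and $\|\Sigma-\Sigma_n\|\le r/N=o(\delta_n)$. By Lemma \ref{lem:R},
\[
R:=R_n(\Sigma,\eps)=(1+o(1))R_n(\Sigma_n,\eps).
\]
From now on $\theta,w,C,\sigma,f,L,A,B$ refer to $\Sigma$, and $p+2$ is its rank.

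On the plane spanned by $\theta$ and $w$, consider the quadratic form
\begin{equation}\label{eq:form}
v\mapsto\sigma L\la v,\theta\ra\la v,w\ra-fA\la v,\theta\ra^2 .
\end{equation}
Its eigenvalues are $(-fA+B)/2$ and $(-fA-B)/2$. Let $v_1,v_2$ be corresponding orthonormal eigenvectors, and complete them to an orthonormal basis $v_1,\dots,v_{p+2}$ of the range of $\Sigma$. In this basis, regard the $s$-th row of $(Y_1,Y_2,Z)$ as a vector $\xi_s$, and regard $\beta$ as a vector orthogonal to $\theta$ and $w$. Fix $h_0>0$. For $|h|\le h_0$, set
\begin{equation}\label{eq:embed}
J_h:=I+\frac h{\sqrt n}(\theta\otimes w+w\otimes\theta),\qquad X_s:=\Sigma^{1/2}J_h^{1/2}\xi_s .
\end{equation}
Let $P_{i,h,U,\beta}$ be the law of $(X_1,\dots,X_n)$ given $(U,\beta)$ in the $i$-th construction. It is centered Gaussian. Since $\Psi(U)$ has unit diagonal and $U$ has zero diagonal, all the $X_s$ have the same covariance $\Sigma_{i,h,\beta}=\Sigma+E$. With $v':=J_h^{1/2}v_i$,
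\begin{equation}\label{eq:E}
E=\Sigma^{1/2}\Bigl[J_h-I+v'\otimes\beta+\beta\otimes v'+\Bigl(\|\beta\|^2-\frac{2p}\nu\Bigr)v'\otimes v'\Bigr]\Sigma^{1/2}.
\end{equation}
Define
\[
f_*:=f-\frac{fA}\nu,\qquad b_n:=\frac{\eps^2B}n,\qquad f_{i,h}:=f_*+\frac{\sigma h}{\sqrt n}+(-1)^{i-1}b_n .
\]
In the rest of this section, constants may also depend on $h_0$.

\begin{lemma}\label{lem:embed}
There is a set of pairs $(U,\beta)$ of prior probability $1-o(1)$ on which, uniformly in $i\in\{1,2\}$ and $|h|\le h_0$,
\[
P_{i,h,U,\beta}\in\mathcal D_n(\Sigma_{i,h,\beta},\eps),\qquad
\Sigma_{i,h,\beta}\in\mathcal U(\Sigma_n,\delta_n),\qquad
f(\Sigma_{i,h,\beta})=f_{i,h}+o(\sqrt R).
\]
\end{lemma}

\begin{proof}
{\it The dependence.} The $X_s$ are images of the rows of $(Y_j,Y_i^0/\sqrt c,Z)$ under one linear map. It suffices to check \eqref{eq:D1} and \eqref{eq:D2} for these rows. They are standard normal, with
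\[
\Delta_{st}=\diag(U_{st},-U_{st}/c,\Psi_{st}I_p),\qquad s\ne t.
\]
By Lemmas \ref{lem:Lambda} and \ref{lem:prior},
\[
\|\Delta\|\le\|U\|/c+\|\Psi-I-U\|\le(2+o_P(1))\eps
\]
and
\[
\Bigl(\frac1n\sum_{s\ne t}\rho_{st}^2\Bigr)^{1/2}\le\frac{\|U\|_2}{c\sqrt n}+\|\Psi-I-U\|
\le\eps\,\frac{1+O_P(\eps+n^{-1})}{1+\eps^{1/2}+n^{-1/2}} .
\]
Since $K>2$, both conditions hold with probability tending to one.

{\it The neighbourhood.} We have
\[
\|\Sigma^{1/2}\beta\|=O_P(\sqrt{r/\nu}),\qquad\|\beta\|^2-2p/\nu=O_P(\sqrt p/\nu)=o_P(n^{-1/2}).
\]
Hence $E=E_\beta+O_P(n^{-1/2})$ uniformly in $h$, where
\[
E_\beta:=\Sigma^{1/2}(v_i\otimes\beta+\beta\otimes v_i)\Sigma^{1/2},\qquad\|E_\beta\|=O_P(\eps\sqrt{r/n}).
\]
The operator $E$ has rank at most three, so $\|E\|_1=O_P(\sqrt{r/n})=o_P(\delta_n)$. This gives the second claim.

{\it The functional.} We use \eqref{eq:expand}. By \eqref{eq:w}, \eqref{eq:E} and the orthogonality of $\beta$ to $\theta$ and $w$, the linear term is $\sigma h/\sqrt n+o_P(n^{-1/2})$. The cubic remainder is $o_P(n^{-1/2}+\eps^2r/n)=o_P(\sqrt R)$. Also $q(E)=q(E_\beta)+o_P(n^{-1/2})$. From
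\[
E_\beta\theta=\sqrt\mu\,\la v_i,\theta\ra\,\Sigma^{1/2}\beta,\qquad E_\beta Cu=\frac\sigma{\sqrt\mu}\la v_i,w\ra\,\Sigma^{1/2}\beta,
\]
we obtain
\[
q(E_\beta)=\sigma\la v_i,\theta\ra\la v_i,w\ra\la\Sigma C\beta,\beta\ra-\frac{f\mu}2\la v_i,\theta\ra^2\la\Sigma C^2\beta,\beta\ra .
\]
For $l=1,2$, Chebyshev's inequality gives $\la\Sigma C^l\beta,\beta\ra=\frac2\nu(\tr(\Sigma C^l)+O_P(\sqrt r))$. Here $\tr(\Sigma C)=L+O(1)$, $\frac\mu2\tr(\Sigma C^2)=A$ and $\sqrt r/\nu=o(n^{-1/2})$. So, up to $o_P(n^{-1/2})$, the number $q(E_\beta)$ is $2/\nu$ times the value of \eqref{eq:form} at $v_i$. That is,
\[
q(E_\beta)=\frac{-fA+(-1)^{i-1}B}\nu+o_P(n^{-1/2}).
\]
Since $B/\nu=(1+o(1))b_n$, the last claim follows.
\end{proof}

\subsection{Completion of the proof}

Let $\bar P_{i,h}$ and $Q_h$ be the images of $\bar P_i$ and $Q$ under the map \eqref{eq:embed}. By Proposition \ref{prop:TV}, $\TV(\bar P_{i,h},Q_h)\lesssim\eps$ for all $|h|\le h_0$. Give $h$ the prior density $\omega(h)=h_0^{-1}\cos^2(\pi h/(2h_0))$ on $[-h_0,h_0]$. Its Fisher information is $\pi^2/h_0^2$, where $\pi$ now denotes the number.

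Let $T_n$ be any estimator, and let $\mathcal R$ be its maximal risk over the local model of the theorem. Let $T'$ be the projection of $T_n$ on the interval with center $f_*$ and half-length $b_n+\sigma h_0/\sqrt n$. This interval contains every $f_{i,h}$. Hence $|T'-f_{i,h}|\le|T_n-f_{i,h}|$ and $(T'-f_{i,h})^2\lesssim R$. On the set of Lemma \ref{lem:embed} we therefore have, for all values of the data,
\[
(T_n-f(\Sigma_{i,h,\beta}))^2\ge(T'-f_{i,h})^2-o(R).
\]
The loss of $T'$ is $O(R)$. So neither including the exceptional pairs $(U,\beta)$ nor replacing $\bar P_{i,h}$ by $Q_h$ changes its average risk by more than $o(R)$. It follows that
\begin{align*}
\mathcal R&\ge\frac12\sum_{i=1}^2\int\E_{Q_h}(T'-f_{i,h})^2\,\omega(h)\,dh-o(R)\\
&=b_n^2+\int\E_{Q_h}\Bigl(T'-f_*-\frac{\sigma h}{\sqrt n}\Bigr)^2\omega(h)\,dh-o(R).
\end{align*}

Under $Q_h$, the matrix $Z$ is a function of the data, and its law does not depend on $h$. Given $Z$, take the two remaining columns of the matrix with rows $\Sigma^{-1/2}X_s$ and multiply them by $(I+H^*)^{-1/2}$. This produces $n$ independent bivariate normal vectors whose covariance is the restriction of $J_h$ to the plane. The Fisher information for $h$ is thus
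\[
\tfrac12\bigl[(1+h/\sqrt n)^{-2}+(1-h/\sqrt n)^{-2}\bigr]=1+o(1).
\]
The van Trees inequality \cite{GL} now gives
\[
\mathcal R\ge b_n^2+\frac{\sigma^2}n\cdot\frac1{1+\pi^2/h_0^2}-o(R).
\]
Divide by $R=b_n^2+\sigma^2/n$. Let $n\to\infty$, and then let $h_0\to\infty$. \qed

\section{Proof of Corollary \ref{cor}}

Put $\Sigma_n:=\Sigma_*+c_*\Pi_n$, where $\Pi_n$ is the projection on a finite-dimensional subspace orthogonal to $u$ and to the range of $\Sigma_*$. For a small fixed $c_*>0$, this leaves $\theta$ and $\sigma$ unchanged and keeps the gap inequality strict. Choose the rank of $\Pi_n$ so that $\rr(\Sigma_n)=(1/2+o(1))\fr_n$, and let $\delta_n=(\fr_n/n)^{1/4}$. For large $n$, we have $\mathcal U(\Sigma_n,\delta_n)\subset\mathcal S(\fr_n)$ and $B(\Sigma_n)\asymp\fr_n$.

(i) The upper bound is contained in Theorem \ref{thm:upper}. If $\eps_n\to0$, the lower bound follows from Theorem \ref{thm:lower}. In general, suppose that along a subsequence the minimax risk is at most $\vartheta_n(n^{-1}+\eps_n^4\fr_n^2/n^2)$, with $0<\vartheta_n\to0$. Apply Theorem \ref{thm:lower} to the smaller model with dependence level $\vartheta_n^{1/8}\eps_n$, which tends to zero. It shows that the risk is $\gtrsim\vartheta_n^{1/2}(n^{-1}+\eps_n^4\fr_n^2/n^2)$. This is a contradiction.

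(ii) If $\eps_n^2\fr_n=o(\sqrt n)$, Theorem \ref{thm:upper} shows that $\hat T_n$ has the required property. Otherwise, pass to a subsequence on which $\eps_n^2\fr_n/\sqrt n$ is bounded away from zero. Then $b_n/\sqrt R$ is also bounded away from zero. Consider the mixtures $\bar P_{1,0}$ and $\bar P_{2,0}$ of Section \ref{sec:lower}. Their total variation distance tends to zero. By Lemma \ref{lem:embed}, up to prior probability $o(1)$, they are mixtures of laws in $\mathcal P_n$ with
\begin{equation}\label{eq:sep}
f(\Sigma)\ge f_*+b_n/2\qquad\text{and}\qquad f(\Sigma)\le f_*-b_n/2,
\end{equation}
respectively. Since $\sigma(\Sigma)\le a$, uniform convergence to $N(0,1)$ would imply both
\[
\liminf\bar P_{1,0}\{T_n>f_*\}>1/2\qquad\text{and}\qquad\liminf\bar P_{2,0}\{T_n<f_*\}>1/2.
\]
This is impossible, because the two events are disjoint and the two mixtures merge.

(iii) By \eqref{eq:sep}, the interval meets $[f_*+b_n/2,\infty)$ with $\bar P_{1,0}$-probability at least $1-\alpha-o(1)$. It meets $(-\infty,f_*-b_n/2]$ with $\bar P_{2,0}$-probability at least $1-\alpha-o(1)$. Since the mixtures merge, it meets both half-lines with $\bar P_{1,0}$-probability at least $1-2\alpha-o(1)$. Its length is then at least $b_n\asymp\eps_n^2\fr_n/n$. The same bound holds under some component of the mixture that belongs to $\mathcal P_n$. \qed

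\end{document}
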